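# A spectral threshold for the complexity of decentralized projected Riemannian recursive momentum on large networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralized projected Riemannian stochastic recursive momentum method (DPRSRM) of Deng and Hu uses one consensus step per iteration and has oracle complexity $\mathcal O(\epsilon^{-3/2})$ on a compact submanifold. Its analysis requires a step size that shrinks with the number $n$ of nodes. We ask when this complexity holds uniformly in $n$, given a bound $\sigma$ on the second-largest singular value of the mixing matrix. Under the smoothness and oracle assumptions of that analysis, it holds on every compact submanifold if $\sigma<1/2$. For every $\sigma\in(1/2,1)$, we construct a compact connected submanifold on which it fails, even with exact gradients. If $\log n\ge\epsilon^{-1/2}$, every constant step size in $(0,1]$ needs $\Omega(\epsilon^{-2}/\log^2(1/\epsilon))$ iterations on some $n$-node instance. The cause is a cascade in which a vanishing fraction of the nodes holds all the others away from stationarity forever. For $\log n\le\epsilon^{-1/2}$, we show that the worst-case complexity with exact gradients on this manifold is $\epsilon^{-1}\log^2n$, up to a power of $\log\log n$.

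## 1. Introduction

Many learning tasks, such as principal component analysis with distributed data, require a network of $n$ nodes to solve

$$
\min\ \frac1n\sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad x_1=\dots=x_n,\quad x_i\in\mathcal M, \tag{1.1}
$$

where the $f_i$ are smooth and $\mathcal M$ is a compact smooth submanifold of a Euclidean space. For the online version of (1.1), Deng and Hu [1] proposed DPRSRM. It combines clipped recursive momentum, gradient tracking and a single projected consensus step. They prove that it reaches an $\epsilon$-stationary point with $\mathcal O(\epsilon^{-3/2})$ oracle calls per node.

Their theorem requires a step size $\alpha=\mathcal O(n^{-1/2})$, even when the spectral gap is fixed. In Euclidean space, the admissible step size of gradient tracking depends on the network only through its spectrum [2]. One may therefore expect the restriction to be an artifact of the proof. We show that some restriction is necessary, and that without one the exponent $3/2$ itself is lost.

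### 1.1. Related works

The methods of Chen et al. [3] and of Deng and Hu [4] use order $\log n$ consensus steps per iteration. The analysis in [4] contains the contraction factor $2\sigma^t$ for $t$ steps, but also requires $\sigma^t=\mathcal O(n^{-1/2})$. Hu and Deng [5] obtain single-step consensus by keeping the unnormalized consensus error below a constant. DPRSRM follows this approach and adds the estimator of Cutkosky and Orabona [6]. The recent landing method of Li and Hu [7] for the Stiefel manifold has a transient term $n^2/K$ after $K$ iterations. These are all upper bounds, and they leave open whether a dependence on $n$ is necessary.

The lower bound of Arjevani et al. [8], which is $\Omega(\epsilon^{-3/2})$ in our convention, is caused by sampling noise. So are the recent Euclidean lower bounds for gradient tracking with negative eigenvalues [9] and for push-pull on time-varying digraphs [10]. Our instances have no noise, and their mixing matrices are fixed and symmetric.

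Three ingredients of our construction have precedents. Stable disagreement is a known feature of consensus on manifolds [11]. The amplification of a wave along a chain is related to string instability [12] and to the scale fragility of higher-order consensus [13]. The long descent path in a bounded set follows the idea of Whitney's example [14]; see [15] for recent lower bounds on stationarity in fixed dimension. The new ingredient is a cascade that turns disagreement on an exponentially small fraction of the nodes into a permanent, polynomially large gradient.

### 1.2. Contribution

- **Stalling.** For each $\sigma\in(1/2,1)$, we construct one manifold on which every step size $\alpha\in(0,1]$ fails on some instance with sufficiently many nodes. The gradient norm stays above $c\sqrt\alpha/\log(2/\alpha)$ forever, although the nodes start in consensus and use exact gradients.
- **A threshold at $\sigma=1/2$.** Below it, DPRSRM has complexity $\mathcal O(\epsilon^{-3/2})$ uniformly in $n$. Above it, the worst-case exponent is at least $2$. It is at least $7/4$ even if every node keeps weight $1/3$ on itself.
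- **The dependence on $n$.** With exact gradients and $\log n\le\epsilon^{-1/2}$, our upper and lower bounds agree up to a power of $\log\log n$.

| Mixing matrices | Upper bound, stochastic | Upper bound, exact | Lower bound for $\log n\ge\epsilon^{-1/2}$, exact |
|---|---|---|---|
| $\sigma<1/2$ | $\epsilon^{-3/2}$ | $\epsilon^{-1}$ | not considered |
| $\sigma>1/2$, $W_{ii}\ge1/3$ | $\epsilon^{-3/2}+\epsilon^{-1}\log^{3/2}n$ | $\epsilon^{-1}\log^{3/2}n$ | $\epsilon^{-7/4}/\log^{3/2}(1/\epsilon)$ |
| $\sigma>1/2$ | $\epsilon^{-3/2}+\epsilon^{-1}\log^2n$ | $\epsilon^{-1}\log^2n$ | $\epsilon^{-2}/\log^2(1/\epsilon)$ |

*Table 1. Per-node complexity of DPRSRM, up to constants independent of $n$. The lower bounds concern the manifold of Theorem 3.4 and a constant step size in $(0,1]$ chosen before the instance.*

### 1.3. Notation

For a stack $\mathbf a=(a_1,\dots,a_n)$, let $\hat a=\frac1n\sum_i a_i$ and $\|\mathbf a\|_{\rm av}^2=\frac1n\sum_i\|a_i\|^2$. A single vector is identified with the stack of its $n$ copies, and matrices act blockwise. We write $f=\frac1n\sum_i f_i$. The projectors onto the tangent and normal spaces at $x\in\mathcal M$ are $\mathcal P_{T_x}$ and $\mathcal P_{N_x}$, and $\operatorname{grad}f(x)=\mathcal P_{T_x}\nabla f(x)$. The positive constants $c,C$ may change from line to line. They never depend on $n,k,K,\alpha,\tau$ or $\epsilon$.

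## 2. Preliminary

This section fixes the error measures and recalls the geometric estimates that we use.

### 2.1. Stationary point

Let $\mathcal P_{\mathcal M}$ be a fixed measurable nearest-point map onto $\mathcal M$, shared by all nodes. The induced mean $\bar x=\mathcal P_{\mathcal M}(\hat x)$ minimizes $\|\mathbf x-y\|_{\rm av}$ over $y\in\mathcal M$.

**Definition 2.1** ([1, 4]). A random stack $\mathbf x\in\mathcal M^n$ is *$\epsilon$-stationary* if $\mathbb E\|\mathbf x-\bar x\|_{\rm av}^2\le\epsilon$ and $\mathbb E\|\operatorname{grad}f(\bar x)\|^2\le\epsilon$.

### 2.2. Proximal smoothness

A compact smooth submanifold is $R$-proximally smooth for some $R>0$. The following facts can be found in [4, Sections 2–4]. For $\delta<R$, the map $\mathcal P_{\mathcal M}$ is $R/(R-\delta)$-Lipschitz on the points within distance $\delta$ of $\mathcal M$. For $x,y\in\mathcal M$ and every ambient vector $u$,

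$$
\|\mathcal P_{N_x}(y-x)\|\le\frac{\|y-x\|^2}{2R},\qquad \|\mathcal P_{T_x}-\mathcal P_{T_y}\|\le C\|x-y\|, \tag{2.1}
$$

$$
\|\mathcal P_{\mathcal M}(x+u)-x\|\le2\|u\|,\qquad \|\mathcal P_{\mathcal M}(x+u)-x-\mathcal P_{T_x}u\|\le C\|u\|^2. \tag{2.2}
$$

The last estimate is stated in [4] for $\|u\|\le R/2$. For larger $u$ it follows from the estimate before it. Since $\hat x-\bar x$ is normal at $\bar x$, (2.1) gives, for every $\mathbf x\in\mathcal M^n$,

$$
\|\hat x-\bar x\|\le\frac{\|\mathbf x-\bar x\|_{\rm av}^2}{2R}. \tag{2.3}
$$

## 3. Problem setup and main results

### 3.1. Problem setup

We work in the setting of [1], with the bound on the gradients made explicit.

**Assumption 3.1.** On $\operatorname{conv}(\mathcal M)$, each $\nabla f_i$ is $L$-Lipschitz and has norm at most $L$.

By [4, Lemma 4.2], each $\operatorname{grad}f_i$ is then $C$-Lipschitz on $\mathcal M$, and

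$$
f(y)\le f(x)+\langle\operatorname{grad}f(x),y-x\rangle+C\|y-x\|^2,\qquad x,y\in\mathcal M. \tag{3.1}
$$

**Assumption 3.2.** The mixing matrix $W$ is symmetric, nonnegative and doubly stochastic, with $0<W_{ii}<1$. Its second-largest singular value is at most $\sigma<1$.

Let $\mathcal W_2(\sigma)$ be the set of these matrices, and let $\mathcal W_{3/2}(\sigma)$ be the subset with all $W_{ii}\ge1/3$. The index $\beta\in\{2,3/2\}$ of $\mathcal W_\beta(\sigma)$ will be the exponent of $\log n$.

**Assumption 3.3.** The samples $\xi_{i,k}$ are independent. The oracle $\operatorname{grad}f_i(x,\xi)$ is unbiased, has variance at most $\nu_i^2$, and satisfies

$$
\mathbb E\|\operatorname{grad}f_i(x,\xi)-\operatorname{grad}f_i(y,\xi)\|^2\le\bar L^2\|x-y\|^2.
$$

We put $\nu^2=\frac1n\sum_i\nu_i^2$. The clipping radius $B$ bounds every $\|\operatorname{grad}f_i\|$ on $\mathcal M$. It also bounds the norms of the initial stochastic gradients almost surely.

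### 3.2. The algorithm

DPRSRM [1] has a step size $\alpha$ and a momentum parameter $\tau\in(0,1]$. It starts from $x_{i,0}=x_0$ and $s_{i,0}=d_{i,0}=\operatorname{grad}f_i(x_0,\xi_{i,0})$, and iterates

$$
\begin{aligned}
v_{i,k}&=\mathcal P_{T_{x_{i,k}}}s_{i,k},\qquad x_{i,k+1}=\mathcal P_{\mathcal M}\big((W\mathbf x_k)_i-\alpha v_{i,k}\big),\\
q_{i,k+1}&=\operatorname{grad}f_i(x_{i,k+1},\xi_{i,k+1})+(1-\tau)\big(d_{i,k}-\operatorname{grad}f_i(x_{i,k},\xi_{i,k+1})\big),\\
d_{i,k+1}&=\operatorname{clip}_B(q_{i,k+1}),\qquad \mathbf s_{k+1}=W\mathbf s_k+\mathbf d_{k+1}-\mathbf d_k.
\end{aligned}
$$

Here $\operatorname{clip}_B$ is the projection onto the ball of radius $B$. With exact gradients, $d_{i,k}=\operatorname{grad}f_i(x_{i,k})$ for every $\tau$ and every admissible $B$. The method is then the projected gradient tracking method of [4] with one consensus step, so our lower bounds apply to that method too.

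We write

$$
X_k=\|\mathbf x_k-\bar x_k\|_{\rm av},\qquad G_k=\|\operatorname{grad}f(\bar x_k)\|.
$$

### 3.3. Main results

**Theorem 3.4 (Stalling).** For every $\sigma\in(1/2,1)$ there are a compact connected smooth submanifold $\mathcal M_\sigma$, a point $x_0\in\mathcal M_\sigma$ and constants $c,C>0$ with the following properties. Let $\alpha\in(0,1]$ and $\beta\in\{2,3/2\}$, and run DPRSRM from $x_0$ with exact gradients.

1. If $\log n\ge C\alpha^{-1/\beta}\log(2/\alpha)$, there are an $n$-node matrix $W\in\mathcal W_\beta(\sigma)$ and functions satisfying Assumption 3.1 with $L=1$ such that
$$
\inf_{k\ge0}G_k\ge\frac{c\,\alpha^{1/\beta}}{\log(2/\alpha)},\qquad \limsup_{k\to\infty}X_k^2\ge\frac{c\,\alpha^{1+1/\beta}}{\log(2/\alpha)}.
$$
2. For every $K\ge1$ and every mixing matrix, there are functions satisfying Assumption 3.1 with $L=1$ such that $\min_{k\le K}G_k^2\ge c\min\{1,(\alpha K)^{-1}\}$.

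In particular, the consensus bound $X_k^2\le C\alpha^2$ of [1] cannot hold for all $n$. The next theorem gives conditions under which both conclusions of [1] do hold.

**Theorem 3.5 (Convergence).** Let $\mathcal M$ be any compact smooth submanifold, let Assumptions 3.1–3.3 hold, and let $W\in\mathcal W_\beta(\sigma)$. Put $\ell=1$ if $\sigma<1/2$, and $\ell=\log^\beta n$ otherwise. There are $c,C>0$, depending only on $\mathcal M,L,\bar L,B,\sigma$, such that $\alpha\le c/\ell$ implies $X_k\le C\alpha$ almost surely for all $k$. If also $\max\{1/K,C\alpha^2\}\le\tau\le1$, then

$$
\min_{k\le K}\mathbb E[G_k^2+X_k^2]\le C\Big(\frac1{\alpha K}+\nu^2\tau+\frac{\nu^2}{(\tau K)^2}\Big). \tag{3.2}
$$

The choice $\tau=K^{-2/3}$, $\alpha=c\min\{K^{-1/3},1/\ell\}$ gives the per-node complexity $\mathcal O(\epsilon^{-3/2}+\ell/\epsilon)$. With exact gradients, $\tau=1$ and $\alpha=c/\ell$ give $\mathcal O(\ell/\epsilon)$. One may also replace $W$ by $W^t$. Any number $t$ of consensus steps with $\sigma^t<1/2$ therefore removes $n$ from the complexity.

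For $\sigma\in(1/2,1)$, consider all $n$-node instances on $\mathcal M_\sigma$ with exact gradients, $L=1$ and $W\in\mathcal W_\beta(\sigma)$. Let $K_\beta(\epsilon,n)$ be the least $K\ge1$ for which some $\alpha\in(0,1]$ produces an $\epsilon$-stationary iterate within $K$ iterations on all of them. The step size may thus depend on $\epsilon,n,\sigma$ and $\beta$.

**Corollary 3.6.** Let $n\ge16$, let $\epsilon$ be sufficiently small, and put $\Lambda=\min\{\log n,\epsilon^{-1/2}\}$. Then

$$
\frac c\epsilon\Big(\frac{\Lambda}{\log\Lambda}\Big)^\beta\le K_\beta(\epsilon,n)\le\frac C\epsilon\log^\beta n.
$$

Over $\mathcal W_2(\sigma)$, the complexity $\mathcal O(\epsilon^{-3/2})$ therefore holds whenever $\log n\le\epsilon^{-1/4}$. It fails on $\mathcal M_\sigma$ when $\log n$ grows faster than $\epsilon^{-1/4}\log(1/\epsilon)$.

## 4. Outline of convergence analysis

We prove Theorem 3.5 first, because two of its estimates are reused for the lower bound. The lemmas are proved in Appendix B. Put

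$$
S_k=\|\mathbf s_k\|_{\rm av},\quad T_k=\|\mathbf s_k-\hat s_k\|_{\rm av},\quad E_k=\big\|\big(d_{i,k}-\operatorname{grad}f_i(x_{i,k})\big)_i\big\|_{\rm av},\quad Y_k=X_k+\alpha S_k.
$$

### 4.1. Consensus error

Clipping controls the tracker at each individual node.

**Lemma 4.1.** For all $k$, we have $\hat s_k=\hat d_k$, $S_k\le C$ and $\max_i\|s_{i,k}\|\le C\log^{\beta-1}n$.

**Lemma 4.2.** If $\alpha\le c/\ell$, then $X_{k+1}\le\rho X_k+2\alpha S_k$ for all $k$, where $\rho<1$ depends only on $\sigma$.

Since $X_0=0$, these lemmas give $X_k\le C\alpha$.

### 4.2. Optimality error

The following inequalities adapt those of [1]. They do not require the nodes to be close to each other.

**Lemma 4.3.** For $\alpha\le1$,

$$
\|\hat x_{k+1}-\hat x_k+\alpha\hat v_k\|\le CY_k^2, \tag{4.1}
$$

$$
\tfrac\alpha2(G_k^2+S_k^2)\le f(\bar x_k)-f(\bar x_{k+1})+C\alpha(E_k^2+T_k^2)+CY_k^2, \tag{4.2}
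$$

$$
\mathbb EE_{k+1}^2\le(1-\tau)\mathbb EE_k^2+2\tau^2\nu^2+C\,\mathbb EY_k^2, \tag{4.3}
$$

$$
\mathbb ET_{k+1}^2\le\sigma\,\mathbb ET_k^2+C\,\mathbb E[Y_k^2+E_k^2+\tau^2\nu^2]. \tag{4.4}
$$

*Proof of Theorem 3.5.* It remains to prove (3.2). Define

$$
\pi_k=k+\frac{2}{\tau\min\{1-\sigma,1-\rho\}},\qquad [A]=\sum_{k=0}^K\pi_k\,\mathbb EA_k^2.
$$

Since $\tau K\ge1$, we have $\pi_K\le CK$. For $\lambda\in\{\tau,1-\sigma,1-\rho\}$, we have $\pi_{k+1}\le(1+\lambda/2)\pi_k$. A recursion $a_{k+1}\le(1-\lambda)a_k+b_k$ between nonnegative sequences therefore implies

$$
\sum_{k\le K}\pi_ka_k\le\frac2\lambda\Big(\pi_0a_0+2\sum_{k\le K}\pi_kb_k\Big).
$$

Lemma 4.2 gives $X_{k+1}^2\le\rho X_k^2+C\alpha^2S_k^2$. Apply the last display to this recursion, to (4.3) and to (4.4). Using $\mathbb EE_0^2\le\nu^2$ and $T_0\le B$, we obtain

$$
[X]+[Y]\le C\alpha^2[S],\qquad [E]+[T]\le C\Big(K+\frac{\nu^2}{\tau^2}+\tau\nu^2K^2+\frac{\alpha^2}{\tau}[S]\Big).
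$$

Summation by parts gives $\sum_{k\le K}\pi_k(f(\bar x_k)-f(\bar x_{k+1}))\le\pi_K(\max_{\mathcal M}f-\min_{\mathcal M}f)$. Hence (4.2) yields

$$
[G]+[S]\le C\Big(\frac K\alpha+\frac{\nu^2}{\tau^2}+\tau\nu^2K^2\Big)+C\Big(\alpha+\frac{\alpha^2}{\tau}\Big)[S].
$$

The hypotheses make the last term at most $[S]/2$. Absorb it, and divide by $\sum_{k\le K}\pi_k\ge K^2/2$. ∎

## 5. Outline of lower bound analysis

The manifold has one main sheet and two nearby sheets that act as traps. Almost all nodes, called the *bulk*, descend a long valley that winds around the main sheet. The failure has three stages.

1. An unstable wave pushes a very small group of nodes into a trap.
2. Each revolution of the bulk lets the latest trapped group pull a larger group into a trap.
3. The trapped nodes eventually exert enough force to stop the bulk before the valley ends.

The lemmas are proved in Appendix C.

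### 5.1. The hard instance

It suffices to treat $\alpha\le\alpha_0$ and $L=L_0$, for constants $\alpha_0\le1\le L_0$. Indeed, let $c_1=\min\{\alpha_0,1/L_0\}$. With exact gradients, step size $\alpha$ on the functions $c_1f_i$ gives the same iterates as step size $c_1\alpha$ on the $f_i$.

For a large integer $Q$, set

$$
\chi=\frac{\sigma-1/2}{2},\quad \gamma=\frac12-\chi,\quad \kappa=Q^{-2},\quad w=Q^{-3},\quad \eta=\chi w,\quad H=Q^{-4}.
$$

We first take $Q$ large in terms of $\sigma$, and then $\alpha_0$ small. Constants in $O(\cdot)$ depend only on $\sigma$, while those in $O_Q(\cdot)$ may also depend on $Q$. The symbol $o(\cdot)$ refers to $\alpha\to0$ with $Q$ fixed, uniformly in $k$ and $n$. Note that $H^2/\eta^2=O(Q^{-2})$.

**The manifold.** Let $m\ge2$ be the absolute constant of Lemma A.2. We write ambient points as $(p,Hu,z)\in\mathbb C\times\mathbb R^2\times\mathbb R^m$, and call $\arg p$ the *angle*. Choose unit vectors $e_\pm\in\mathbb R^2$ with $\langle e_+,e_-\rangle=\chi$. Choose orthonormal vectors $b_1,b_2\in\mathbb R^m$, and put $z^*=100(b_1+b_2)$.

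Let $\Sigma$ be the boundary of a smooth convex body in $\{|p|\le1,\|z\|\le2000\}$. We require that $\Sigma$ equals the cylinder $\{|p|=1\}$ over $\|z\|\le1000$, and contains a point $(0,z^\circ)$ with $\|z^\circ\|>1500$. Let $\psi:\mathbb R^m\to[0,1]$ be smooth, with

- $\psi=1$ if $\|z-z^*\|\le10$ or $\|z\|\ge1500$;
- $\psi=0$ if $\|z-z^*\|\ge20$ and $\|z\|\le1000$.

Define $h_\pm(p)=\eta+1\mp\operatorname{Re}p$, $\varphi_\pm=h_\pm e_\pm$ and $\varphi_0=0$. For $p=e^{\mathrm i\theta}$, we regard these as functions of $\theta$. The three disjoint sheets are

$$
\mathcal M_\iota=\{(p,\ H(\varphi_\iota(p)+\psi(z)e_+),\ z):(p,z)\in\Sigma\},\qquad \iota\in\{0,+,-\}.
$$

The trap $\mathcal M_\pm$ is closest to $\mathcal M_0$ at $p=\pm1$, which we call its *gate*. To obtain the connected manifold $\mathcal M_\sigma$, join $\mathcal M_0$ to each trap by a thin smooth tube along the segment between their points over $(0,z^\circ)$. On all of $\mathcal M_\sigma$,

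$$
|p|\le1,\qquad \|z\|\le2000,\qquad \|u\|\le4,\qquad \langle u,e_\pm\rangle\ge0. \tag{5.1}
$$

The tubes lie outside $\{\|z\|\le1000\}$ and play no further role.

**The valley.** The bulk uses the following function, extended to be independent of $u$.

**Lemma 5.1.** For every $g\in(0,1]$ there are a smooth curve $\zeta:[-25/g,25/g]\to\mathbb R^m$ and a function $F(p,z)$ with these properties, where $c,C$ are absolute. We have $\zeta(0)=0$, $\|\zeta\|\le1$ and $\|\zeta'\|\le C\sqrt g$. The gradient of $F$ is bounded by $C$ and is $C$-Lipschitz. If $\|z-\zeta(\theta)\|\le c\sqrt g$, then

$$
\operatorname{grad}F(e^{\mathrm i\theta},0,z)=\Big(-\big(g+\langle z-\zeta(\theta),\zeta'(\theta)\rangle\big)\mathrm ie^{\mathrm i\theta},\ 0,\ z-\zeta(\theta)\Big). \tag{5.2}
$$

The initial point is $x_0=(1,0,0)$.

**The network.** Put

$$
D=\lceil25\alpha^{-1/\beta}\log(1/\alpha)\rceil,\quad J=3D,\quad g=\frac1J,\quad n_0=\Big\lceil\frac{Q^{J-9}}{\alpha g}\Big\rceil.
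$$

Then $\log n_0=O_Q(D)$ and $\alpha D=o(1)$. Given $n\ge n_0$, let $t=\lfloor n/n_0\rfloor$, and divide the nodes into classes:

- *relays* $\mathsf R_j$ of size $tQ^j$, for $0\le j\le J$;
- two *chains* of classes $\mathsf C_l^1,\mathsf C_l^2$ of size $tQ^{D+l}$, for $-D\le l\le D$;
- the *bulk* $\mathsf B$, consisting of all remaining nodes.

The ratio $\mu=|\mathsf R_J|/|\mathsf B|$ satisfies

$$
Q^9\alpha g/3\le\mu\le2Q^9\alpha g. \tag{5.3}
$$

There are $O(\mu)|\mathsf B|$ nodes outside the bulk, and $o(\mu)|\mathsf B|$ of them lie in the chains.

A *link $\mathsf A\to\mathsf A'$ of rate $q$* sets $W_{ij}=W_{ji}=q/|\mathsf A'|$ for all $i\in\mathsf A$ and $j\in\mathsf A'$. Each node of $\mathsf A$ then gives total weight $q$ to $\mathsf A'$, and each node of $\mathsf A'$ gives total weight $q|\mathsf A|/|\mathsf A'|$ to $\mathsf A$. Let

$$
(\omega,\vartheta_0)=(\alpha,\pi)\ \text{ if }\beta=2,\qquad (\omega,\vartheta_0)=(1/2,\alpha^{1/3})\ \text{ if }\beta=3/2.
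$$

The links are as follows, where $\mathsf C_{D+1}=\mathsf B$.

| Link | Rate | Reverse weight |
|---|---|---|
| $\mathsf C_l\to\mathsf C_{l+1}$, in each chain | $(1-\omega)Q/(Q+1)$ | $(1-\omega)/(Q+1)$ for $l<D$; $o(\mu)$ for $l=D$ |
| $\mathsf R_0\to\mathsf C_0^1$ and $\mathsf R_0\to\mathsf C_0^2$ | $1/4$ | $Q^{-D}/4$ |
| $\mathsf R_j\to\mathsf R_{j-1}$, $j\ge1$ | $w$ | $\kappa$ |
| $\mathsf R_j\to\mathsf B$, $j\ge1$ | $\gamma$ | $\gamma\mu Q^{j-J}$ |

Outside the bulk, all remaining weight is placed on the diagonal. A bulk node keeps weight $1/2$ and spreads its remaining weight uniformly over $\mathsf B$.

The local function is $F$ on the bulk and zero on the relays. On $\mathsf C_l^1$ it is

$$
\tfrac12\langle z,b_1\rangle^2+\operatorname{Re}(ae^{\mathrm il\vartheta_0})\langle z,b_1\rangle,
$$

and on $\mathsf C_l^2$ it is the same with $b_2$. The number $a\in\mathbb C$, with $|a|\le1$, is chosen in Lemma 5.3. Assumption 3.1 holds with an absolute $L_0$. By symmetry, the nodes of each class share their iterates.

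**Lemma 5.2.** We have $W\in\mathcal W_\beta(\sigma)$. At all times, $\max_i\|s_{i,k}\|=O_Q(D)$, and the bulk tracker equals $\operatorname{grad}F(x_{\mathsf B})+o(g)$.

### 5.2. Optimality error

The next three lemmas correspond to the three stages.

**Lemma 5.3 (Wave).** For a suitable $a$, the $z$-coordinate of $\mathsf R_0$ at time $D$ is within distance $6$ of $z^*$.

Let $\theta_k\in\mathbb R$ be the lifted angle of the bulk, with $\theta_0=0$. For $j\ge1$, write the angle of $\mathsf R_j$ as $\theta_k+\delta_{j,k}$. We call this relay *trapped* if it lies on $\mathcal M_+\cup\mathcal M_-$.

**Lemma 5.4 (Cascade).** The following hold up to and including the first step, if any, that takes $|\theta_k|$ above $20J$.

1. The bulk lies on $\mathcal M_0$, with $\|z_{\mathsf B}-\zeta(\theta_k)\|\le g^{3/4}$. Its angle changes by $O_Q(\alpha g)$ per step.
2. For $j\ge1$, the relay $\mathsf R_j$ has $\|z\|\le3$ and $|\delta_{j,k}|\le\bar\delta_j:=C_1(H^2+2^{-j}w)$, where $C_1=O(1)$.
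3. A trapped relay remains on its sheet.
4. Let $j\ge1$ and $\iota\in\{+,-\}$. If $e^{\mathrm i\theta_k}$ is within $w$ of the gate of $\mathcal M_\iota$, and $\mathsf R_{j-1}$ has $\langle u,e_\iota\rangle\ge\chi$ at time $k$, then $\mathsf R_j$ is trapped at time $k+1$.

**Lemma 5.5 (Barrier).** Put $\Theta_k=(1+\mu)\theta_k+\mu\delta_{J,k}$. In the same range of times, if $\mathsf R_J$ lies on the trap $\mathcal M_\iota$, then

$$
\Theta_{k+1}-\Theta_k=-\mu H^2\big(\gamma\,h_\iota(\theta_k)h_\iota'(\theta_k)+O(1/Q)\big).
$$

*Proof of the gradient bounds in Theorem 3.4.* We show that $|\theta_k|$ never exceeds $20J$. Let $M_k=\max_{k'\le k}|\theta_{k'}|$.

Lemma 5.4(1) gives $M_{D+1}=o(1)$. By Lemma 5.3, the class $\mathsf R_0$ has $\psi=1$ at time $D$, and hence $\langle u,e_+\rangle\ge1$. By Lemma 5.4(4), $\mathsf R_1$ is trapped at time $D+1$.

Suppose that $\mathsf R_j$ is trapped at time $k$, where $j<J$. Before $|\theta|$ can exceed $M_k+7$, the bulk must pass within $w$ of both gates, because its steps are $o(1)$. If $\mathsf R_j$ lies on $\mathcal M_{-\iota}$, then near the gate of $\mathcal M_\iota$ it has $\langle u,e_\iota\rangle=\chi h_{-\iota}\ge\chi$. So $\mathsf R_{j+1}$ is trapped before $|\theta|$ exceeds $M_k+7$. By induction, $\mathsf R_J$ is trapped before $|\theta|$ can exceed $7J$.

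Suppose now that $\mathsf R_J$ lies on $\mathcal M_\iota$, and identify $\iota$ with $\pm1$. We have

$$
h_\iota h_\iota'=\iota(\eta+1-\iota\cos\theta)\sin\theta.
$$

This exceeds $1/2$ within $1/10$ of $\iota\pi/2+2\pi\mathbb Z$, and is below $-1/2$ within $1/10$ of $-\iota\pi/2+2\pi\mathbb Z$. The quantity $\Theta_k/(1+\mu)=\theta_k+o(1)$ moves in steps of size $o(1)$. By Lemma 5.5, it cannot cross a point of the first set upward or a point of the second set downward. Consequently,

$$
|\theta_k|\le7J+7<20J\qquad\text{for all }k. \tag{5.4}
$$

Lemma 5.4 thus holds forever, and (5.2) gives $\|\operatorname{grad}F(x_{\mathsf B})\|\ge(1-o(1))g$. Every nearest point $\bar x_k$ satisfies $\|\bar x_k-x_{\mathsf B}\|\le2\|\hat x_k-x_{\mathsf B}\|=O(\mu)$. Also $\|\nabla f-\nabla F\|=O(\mu)$ on the manifold. Since $\mu=o(g)$, we get $G_k\ge g/2$ for all $k$, as claimed in part 1.

For part 2, take $f_i=F$ at every node, with $g=\min\{g_0,(\alpha K)^{-1/2}\}$ for a small constant $g_0$. All nodes perform the same projected gradient iteration. Suppose that the iterate lies on $\mathcal M_0$, with $|\theta|\le20/g$ and $\|z-\zeta(\theta)\|\le g^{3/4}$. By (5.2) and Lemma A.4, the next iterate lies on $\mathcal M_0$, and its angle differs by at most $2\alpha g$. Its deviation from $\zeta$ is at most $(1-\alpha)g^{3/4}+O(\alpha g^{3/2})\le g^{3/4}$. Since $2\alpha gK\le2/g$, these conditions persist for $K$ steps, and $G_k\ge g/2$ throughout. ∎

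*Proof of Corollary 3.6.* The upper bound follows from Theorem 3.5. Suppose that $\alpha$ and $K$ work for every instance. Theorem 3.4(2) gives $K\ge c/(\alpha\epsilon)$. By Theorem 3.4(1), either $n$ is too small for the construction or the gradient bound there is at most $\sqrt\epsilon$. In both cases,

$$
\alpha^{-1/\beta}\log(2/\alpha)\ge c\Lambda.
$$

This implies $\alpha^{-1/\beta}\ge c\Lambda/\log\Lambda$, which proves the lower bound. ∎

### 5.3. Consensus error

*Proof of the consensus bound in Theorem 3.4.* By Lemma 5.2, $\hat v_k=\operatorname{grad}F(x_{\mathsf B})+o(g)$ and

$$
\alpha^2S_k^2=O_Q(\alpha^2g^{3/2}+\alpha^2\mu D^2)=o(\alpha g).
$$

Let $\hat p_k=e^{\mathrm i\theta_k}+O(\mu)$ be the first coordinate of $\hat x_k$. By (4.1) and (5.2),

$$
\hat p_{k+1}-\hat p_k=\alpha g\,\mathrm ie^{\mathrm i\theta_k}+o(\alpha g)+O_Q(X_k^2).
$$

Suppose that $X_k^2\le c\alpha g$ for all large $k$, with $c$ sufficiently small. Then the lifted argument of $\hat p_k$ eventually increases by at least $\alpha g/2$ per step. This argument equals $\theta_k+o(1)$, which contradicts (5.4). Hence $\limsup_kX_k^2\ge c\alpha g$. ∎

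## 6. Conclusions and Limitations

The $\mathcal O(\epsilon^{-3/2})$ guarantee for DPRSRM can be made independent of the network size on all compact submanifolds when $\sigma<1/2$, and cannot when $\sigma>1/2$. The obstruction is present with exact gradients, so better variance reduction does not remove it. A number of consensus steps depending only on $\sigma$ does.

Our lower bounds concern this algorithm with a constant step size chosen before the instance. They use a manifold built for the purpose and dense weighted graphs, and the change of exponent requires exponentially many nodes. Theorem 3.5 shows that the last feature is unavoidable for fixed problem constants. We have not settled the case $\sigma=1/2$, the case of the Stiefel manifold, or whether the lower bound is attained when $\log n$ is much larger than $\epsilon^{-1/2}$.

## Appendix A. Technical Lemmas

The first lemma is an extrinsic counterpart of the variance inequality for Fréchet means; see [16] for the intrinsic version.

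**Lemma A.1.** Let $x_j,x\in\mathcal M$ with $\|x_j-x\|\le R/3$, and let $y=\sum_j\lambda_jx_j$ be a convex combination. Then $\|\mathcal P_{\mathcal M}(y)-x\|^2\le\sum_j\lambda_j\|x_j-x\|^2$.

*Proof.* Put $V=\sum_j\lambda_j\|x_j-y\|^2$ and $d=\operatorname{dist}(y,\mathcal M)$. Then $d^2\le V$ and $d\le\|y-x\|\le R/3$. Applying (2.1) at $\mathcal P_{\mathcal M}(y)$ gives $d\le(V+d^2)/(2R)\le V/R$. Therefore

$$
\|\mathcal P_{\mathcal M}(y)-x\|^2\le(\|y-x\|+d)^2\le\|y-x\|^2+Rd\le\|y-x\|^2+V.
$$

The right side equals $\sum_j\lambda_j\|x_j-x\|^2$. ∎

**Lemma A.2** (Assouad's embedding [17]). There are $m\ge2$, $c_0>0$ and $\zeta_0:\mathbb R\to\mathbb R^m$ such that $c_0|s-s'|^{1/2}\le\|\zeta_0(s)-\zeta_0(s')\|\le|s-s'|^{1/2}/5$ for all $s,s'$.

**Lemma A.3** (Whitney extension [18, Chapter VI, Theorem 4]). Let $\mathcal E\subset\mathbb R^d$ be closed. Suppose that $F:\mathcal E\to\mathbb R$ and $V:\mathcal E\to\mathbb R^d$ are bounded by $A$, and that for $x,y\in\mathcal E$,

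$$
\|V(x)-V(y)\|\le A\|x-y\|,\qquad |F(y)-F(x)-\langle V(x),y-x\rangle|\le A\|x-y\|^2.
$$

Then $F$ extends to $\mathbb R^d$ with $\nabla F=V$ on $\mathcal E$. The gradient of the extension is bounded by $C_dA$ and is $C_dA$-Lipschitz.

**Lemma A.4.** Let $\mathcal M=\mathcal M_\sigma$ and $y=(re^{\mathrm i\vartheta},Hu,z)$, with $0\le r\le2$, $\|u\|\le5$ and $\|z\|\le990$.

1. We have $\|\mathcal P_{\mathcal M}(y)-y\|\le2$. If $\|z-z^*\|\ge30$, the projection preserves $z$.
2. Suppose that $\|z-z^*\|\ge30$ and $r\ge1/2$, and put $\Delta_\iota=\|u-\varphi_\iota(\vartheta)\|^2$. If the projection lies on $\mathcal M_\iota$, then $\Delta_\iota\le\min\{\Delta_0,\Delta_+,\Delta_-\}+O(H^2)$, and its angle is
$$
\vartheta+\frac{H^2}{r}\langle u-\varphi_\iota(\vartheta),\varphi_\iota'(\vartheta)\rangle+O(H^4).
$$
On $\mathcal M_0$ the angle is exactly $\vartheta$.

*Proof.* The point of $\mathcal M_0$ over $(e^{\mathrm i\vartheta},z)$ is within $1+9H\le2$ of $y$. If $\|z-z^*\|\ge30$, the manifold over the ball of radius $2$ around $z$ is the product of that ball with three curves. This proves part 1.

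On $\mathcal M_\iota$, the nearest angle $s$ minimizes $2r(1-\cos(s-\vartheta))+H^2\|u-\varphi_\iota(s)\|^2$. Comparison with $s=\vartheta$ gives $s-\vartheta=O(H)$. The first-order condition

$$
r\sin(s-\vartheta)=H^2\langle u-\varphi_\iota(s),\varphi_\iota'(s)\rangle
$$

improves this to $O(H^2)$, and then gives the stated expansion. The minimum value is $H^2\Delta_\iota+O(H^4)$. Comparing the three sheets completes the proof. ∎

## Appendix B. Proof of Section 4

### B.1. Proof of Section 4.1

*Proof of Lemma 4.1.* Averaging the tracking update gives $\hat s_k=\hat d_k$. Unrolling it gives

$$
\mathbf s_k=\mathbf d_k+\sum_{l=1}^k(W^l-W^{l-1})\mathbf d_{k-l}.
$$

The $l$-th summand has averaged norm at most $2B\sigma^{l-1}$, so $S_k\le C$. Each of its blocks has norm at most $2B\min\{1,\sqrt n\,\sigma^{l-1}\}$. Summing gives $C\log n$.

If $W_{ii}\ge1/3$, write $W=\frac13I+\frac23W'$ with $W'$ stochastic. Then $W^l=\sum_jP_l(j)W'^j$, where $P_l$ is the binomial distribution with parameters $l$ and $2/3$. Since $P_{l-1}(j)=3(l-j)P_l(j)/l$, the Cauchy–Schwarz inequality gives $\sum_j|P_l(j)-P_{l-1}(j)|\le\sqrt{2/l}$. The first $C\log n$ summands therefore contribute $C\sqrt{\log n}$ to each block, and the others contribute $C$. ∎

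*Proof of Lemma 4.2.* We always have $X_{k+1}\le\|\mathbf x_{k+1}-\bar x_k\|_{\rm av}$ and $\|W\mathbf x_k-\hat x_k\|_{\rm av}\le\sigma X_k$.

Suppose first that $\sigma<1/2$. By (2.2) and (2.3),

$$
X_{k+1}\le2\|W\mathbf x_k-\alpha\mathbf v_k-\bar x_k\|_{\rm av}\le2\sigma X_k+X_k^2/R+2\alpha S_k.
$$

This gives the claim with $\rho=\sigma+1/2$, as long as $X_k\le R(1/2-\sigma)$. That bound persists by induction when $\alpha\le c$.

Now let $\sigma\ge1/2$. Put

$$
\delta=\frac{R(1-\sigma)}{12},\quad \rho=\frac{4\sigma}{3+\sigma},\quad t=\Big\lceil\frac{\log n}{\log(1/\sigma)}\Big\rceil,\quad b=\alpha\sup_{i,k}\|s_{i,k}\|.
$$

Then $(W^t)_{ij}\le2/n$, and $\mathcal P_{\mathcal M}$ is $4/(3+\sigma)$-Lipschitz within distance $3\delta$ of $\mathcal M$. By Lemma 4.1, the condition $\alpha\le c/\ell$ ensures that $2bt\le\delta/8$ and $2\alpha S_k\le(1-\rho)\delta/8$.

Suppose that $\max_i\|x_{i,k_0}-\bar x_{k_0}\|\le\delta$ and $X_{k_0}\le\delta/8$, as is true for $k_0=0$. Let $r_{i,l}=\|x_{i,k_0+l}-\bar x_{k_0}\|$. While all $r_{i,l}\le2\delta$, Lemma A.1 gives

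$$
r_{i,l+1}\le\Big(\sum_jW_{ij}r_{j,l}^2\Big)^{1/2}+2b.
$$

Induction and Minkowski's inequality then give, for $l\le t$,

$$
r_{i,l}\le\Big(\sum_j(W^l)_{ij}r_{j,0}^2\Big)^{1/2}+2bl\le2\delta.
$$

During these $t$ steps, $\hat x_k$ and all points being projected lie within $3\delta$ of $\mathcal M$. Hence

$$
X_{k+1}\le\frac4{3+\sigma}\|W\mathbf x_k-\alpha\mathbf v_k-\hat x_k\|_{\rm av}\le\rho X_k+2\alpha S_k\le\delta/8.
$$

Finally, $r_{i,t}\le\sqrt2X_{k_0}+\delta/8\le\delta/3$. By (2.2), $\|\bar x_{k_0+t}-\bar x_{k_0}\|\le2\delta/3$. Both hypotheses therefore hold again at time $k_0+t$. ∎

### B.2. Proof of Section 4.2

*Proof of Lemma 4.3.* The stack $\mathbf u=(W-I)\mathbf x_k-\alpha\mathbf v_k$ satisfies $\|\mathbf u\|_{\rm av}\le2Y_k$. By (2.2), $\|\mathbf x_{k+1}-\mathbf x_k\|_{\rm av}\le4Y_k$. Moreover, up to an error of norm $C\|u_i\|^2$,

$$
x_{i,k+1}-x_{i,k}=\mathcal P_{T_{x_{i,k}}}((W-I)\mathbf x_k)_i-\alpha v_{i,k}.
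$$

The blocks of $(W-I)\mathbf x_k$ sum to zero. When averaging over $i$, we may therefore subtract $\mathcal P_{T_{\bar x_k}}$ from each projector. Now (2.1) gives (4.1).

We have $X_{k+1}\le5Y_k$ and $Y_k\le C$. Combining (4.1) with (2.1) and (2.3) gives

$$
\|\bar x_{k+1}-\bar x_k+\alpha\mathcal P_{T_{\bar x_k}}\hat s_k\|\le CY_k^2.
$$

Put $g_k=\operatorname{grad}f(\bar x_k)$. By (3.1), $f(\bar x_{k+1})\le f(\bar x_k)-\alpha\langle g_k,\hat s_k\rangle+CY_k^2$. Then (4.2) follows from

$$
2\langle g_k,\hat s_k\rangle=G_k^2+S_k^2-\|\mathbf s_k-g_k\|_{\rm av}^2,\qquad \|\mathbf s_k-g_k\|_{\rm av}\le T_k+E_k+CX_k.
$$

The last two estimates are obtained as in [1]. Clipping does not increase the distance to $\operatorname{grad}f_i(x_{i,k+1})$ or to $d_{i,k}$, since both lie in the clipping ball.

The vector $q_{i,k+1}-\operatorname{grad}f_i(x_{i,k+1})$ equals $(1-\tau)(d_{i,k}-\operatorname{grad}f_i(x_{i,k}))$ plus a conditionally centered term. That term has conditional second moment at most $2\tau^2\nu_i^2+2\bar L^2\|x_{i,k+1}-x_{i,k}\|^2$. This proves (4.3).

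Finally, $T_{k+1}\le\sigma T_k+\|\mathbf q_{k+1}-\mathbf d_k\|_{\rm av}$, so $T_{k+1}^2\le\sigma T_k^2+\|\mathbf q_{k+1}-\mathbf d_k\|_{\rm av}^2/(1-\sigma)$. With $\xi=\xi_{i,k+1}$,

$$
q_{i,k+1}-d_{i,k}=\operatorname{grad}f_i(x_{i,k+1},\xi)-\operatorname{grad}f_i(x_{i,k},\xi)+\tau\big(\operatorname{grad}f_i(x_{i,k},\xi)-d_{i,k}\big).
$$

Taking second moments gives (4.4). ∎

## Appendix C. Proof of Section 5

### C.1. Proof of Section 5.1

*Proof of Lemma 5.1.* Mollify the curve of Lemma A.2 at a sufficiently small absolute scale, and translate it to vanish at $0$. The resulting curve $\zeta_1$ has bounded first and second derivatives and obeys the same upper bound. For $|s-s'|\ge1$, it obeys the lower bound with $c_0/2$. Set $\zeta=\sqrt g\,\zeta_1$ and

$$
\mathcal E=\{(e^{\mathrm i\theta},z):|\theta|\le25/g,\ \|z-\zeta(\theta)\|\le c_0\sqrt g/8\}.
$$

On this compact set, prescribe the value and the ambient gradient of

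$$
-g\arg p+\tfrac12\|z-\zeta(\arg p)\|^2,
$$

using the branch of the argument near $\theta$. These data are bounded by an absolute constant. Consider two points of $\mathcal E$ with parameters $\theta,\theta'$.

If $|\theta-\theta'|\le1$, a single branch has bounded Hessian on the segment between them. The conditions of Lemma A.3 follow from Taylor's theorem.

If $|\theta-\theta'|>1$, then $\|z-z'\|\ge\frac{c_0}4\sqrt{g|\theta-\theta'|}$. In particular, the data are well defined. The two values differ by at most $Cg|\theta-\theta'|$, and both gradients have norm at most $C\sqrt g$. The conditions hold again.

Lemma A.3 now gives $F$. Its prescribed gradient is tangent to $\mathcal M_0$ and equals (5.2). ∎

*Proof of Lemma 5.2.* Outside the bulk, the diagonal weights are as follows.

- In the chains, the weight is $\omega$, except that it is $\omega-Q^{-D}/4$ at $l=0$ and $\omega+(1-\omega)/(Q+1)$ at $l=-D$.
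- On $\mathsf R_0$, it is $1/2-\kappa$.
- On the other relays, it lies in $[1-\gamma-2\kappa,1-\gamma]$.

These weights are positive and at most $1-\gamma=\sigma-\chi$. They are at least $1/3$ when $\beta=3/2$. On zero-sum vectors supported in one class, $W$ acts as multiplication by the listed weight, or by $1/2$ for the bulk.

The orthogonal complement of these vectors is spanned by the normalized class indicators. In this basis, a link of rate $q$ has entry $q\sqrt{|\mathsf A|/|\mathsf A'|}$. After the bulk is deleted, all row sums are at most $\sigma-\chi+O(Q^{-1/2})\le\sigma-\chi/2$, which bounds the norm of that block. The bulk has diagonal entry $1-O(\mu)$, and the rest of its row has Euclidean norm $O(\sqrt\mu)$. By Weyl's inequality, all eigenvalues but one have modulus at most $\sigma-\chi/2+o(1)$. Hence $W\in\mathcal W_\beta(\sigma)$.

A stack that is constant on classes satisfies $\max_i\|a_i\|\le\sqrt{n/t}\,\|\mathbf a\|_{\rm av}$, and $n/t\le2n_0$. The proof of Lemma 4.1, with $\|d_{i,k}\|\le L_0$, therefore gives $\max_i\|s_{i,k}\|=O(\log n_0)=O_Q(D)$. Finally, $\hat s_k=\hat d_k$ implies $\|s_{\mathsf B}-d_{\mathsf B}\|=O_Q(\mu D)=o(g)$. ∎

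### C.2. Proof of Section 5.2

By Lemma 5.2, every term $\alpha v_{i,k}$ is $o(1)$. Together with (5.1), this verifies $r\le2$ and $\|u\|\le5$ in each application of Lemma A.4 below.

*Proof of Lemma 5.3.* **Step 1: the linear wave.** Consider Euclidean gradient tracking in the variable $z$ on an infinite chain, with the same weights and functions and no link to $\mathsf R_0$. Put

$$
v=\frac{Q-1}{Q+1},\qquad \lambda=\omega+(1-\omega)(\cos\vartheta_0+\mathrm iv\sin\vartheta_0).
$$

In the first chain, the iterate and the tracker at position $l$ are $\operatorname{Re}(ae^{\mathrm il\vartheta_0}Z_k)b_1$ and $\operatorname{Re}(ae^{\mathrm il\vartheta_0}U_k)b_1$. Here $Z_0=0$, $U_0=1$ and

$$
Z_{k+1}=\lambda Z_k-\alpha U_k,\qquad U_{k+1}=\lambda U_k+Z_{k+1}-Z_k.
$$

The second chain is the same with $b_2$. The characteristic equation is $(\varrho-\lambda)^2+\alpha(\varrho-1)=0$, so

$$
Z_k=c_*(\varrho_+^k-\varrho_-^k),\qquad c_*=\frac{-\alpha}{\varrho_+-\varrho_-},
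$$

where $\varrho_\pm$ are the two numbers $\lambda-\alpha/2\pm\sqrt{\alpha(1-\lambda)+\alpha^2/4}$, labeled so that $|\varrho_+|\ge|\varrho_-|$.

For $\beta=2$, we have $\lambda=-1+2\alpha$, and hence $|\varrho_\pm|=1\pm\sqrt{2\alpha}+O(\alpha)$.

For $\beta=3/2$, we have $\lambda=1+\mathrm iv\alpha^{1/3}/2-\alpha^{2/3}/4+O(\alpha)$. The square root equals $(1-\mathrm i+o(1))\sqrt v\,\alpha^{2/3}/2$. Hence

$$
|\varrho_\pm|=1+\Big(\pm\frac{\sqrt v}2-\frac14+\frac{v^2}8+o(1)\Big)\alpha^{2/3}.
$$

Since $v\in[1/2,1]$, both cases give

$$
1+\alpha^{1/\beta}/10\le|\varrho_+|=1+o(1),\qquad |\varrho_-|\le1,\qquad \alpha\le|c_*|=o(1).
$$

In particular, $|\varrho_+|^D\ge\alpha^{-2}$. Let $\omega_0=1/2-\kappa$ and $\Gamma=1/(4(\varrho_+-\omega_0))$, so that $1/7\le|\Gamma|\le1/2$. Choose

$$
a=\frac{100}{\Gamma c_*\varrho_+^D}.
$$

Then $|a|\le700\alpha\le1$, and $|aZ_k|\le701$ for $k\le D$.

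**Step 2: the actual chains.** Let $\varepsilon_k$ be the largest deviation from this wave in the $z$-components of the iterates and trackers, over both chains and $|l|\le D-k$. Then $\varepsilon_0=0$.

The wave stays at distance at least $100$ from $z^*$. Near the wave, the tangent spaces contain all $z$-directions, and the projection preserves $z$ by Lemma A.4. The $z$-components therefore obey the linear recursion, apart from the link of weight $Q^{-D}/4$ at $l=0$. The shrinking range of $l$ excludes any effect of the ends of the chain. It follows inductively that

$$
\varepsilon_{k+1}\le4\varepsilon_k+O_Q(DQ^{-D}).
$$

Thus $\varepsilon_k=O_Q(D(4/Q)^D)=o(1)$ for $k\le D$.

**Step 3: the class $\mathsf R_0$.** While its $z$-coordinate $z_k$ has norm at most $200$, Lemma A.4(1) gives, for $k<D$,

$$
\Big\|z_{k+1}-\omega_0z_k-\tfrac14\operatorname{Re}(ac_*\varrho_+^k)(b_1+b_2)\Big\|\le2+2000\kappa+o(1)\le3.
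$$

The sequence $\operatorname{Re}(a\Gamma c_*\varrho_+^k)(b_1+b_2)$ solves this recursion with zero error. It starts at $o(1)$, has norm at most $100\sqrt2$ for $k\le D$, and equals $z^*$ at $k=D$. Since $\omega_0\le1/2$, induction shows that $z_k$ stays within $6$ of it. ∎

*Proof of Lemma 5.4.* Parts 1 and 2 hold initially. We assume them at time $k$, with $|\theta_k|\le20J$, and examine one step. We drop the index $k$ and mark the next iterate by $+$.

**Part 1.** By Lemma 5.2 and (5.3), the bulk projects the point

$$
x_{\mathsf B}-\alpha\operatorname{grad}F(x_{\mathsf B})+O_Q(\alpha g).
$$

Its $u$-coordinate is $o(1)$, while $\|\varphi_\pm\|\ge\eta$. Lemma A.4 therefore places the projection on $\mathcal M_0$. By (5.2), the angle changes by $O_Q(\alpha g)$, and

$$
\|z_{\mathsf B}^+-\zeta(\theta^+)\|\le(1-\alpha)g^{3/4}+O_Q(\alpha g)\le g^{3/4}.
$$

**Part 2.** Let $(re^{\mathrm i\vartheta},Hu,z)$ be the point projected by $\mathsf R_j$, where $j\ge1$. Since $\|z_{\mathsf B}\|\le2$ and $\gamma>1/4$,

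$$
\|z\|\le3(1-\gamma)+2\gamma+2000(w+\kappa)+o(1)\le3.
$$

The projection preserves this coordinate.

We have $\bar\delta_{j\pm1}\le2\bar\delta_j$, and $\bar\delta_j\le\kappa$ for large $Q$. The neighboring relays thus perturb the first coordinate by $O(\kappa\bar\delta_j)$. When $j=1$, the class $\mathsf R_0$ adds at most $2w$, wherever it lies. Expanding $\gamma+(1-\gamma)e^{\mathrm i\delta_j}$ gives $r=1+O(\kappa)$ and

$$
\vartheta-\theta=(1-\gamma)\delta_j+O(\kappa\bar\delta_j)+O(w)\mathbf 1_{j=1}+o(1). \tag{C.1}
$$

The projection changes the angle by $O(H^2)$, and the bulk moves by $o(1)$. Therefore

$$
|\delta_j^+|\le\big(\tfrac34+O(\kappa)\big)\bar\delta_j+O(H^2+w\mathbf 1_{j=1}).
$$

The implied constants do not depend on $C_1$. The right side is at most $\bar\delta_j$ when $C_1$, and then $Q$, are large. In particular, $\vartheta$, $\theta$ and $\theta+\delta_j$ differ by $O(w)$.

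**Part 3.** Let $\mathsf R_j$ lie on $\mathcal M_+$; the other case is symmetric. Since $|\sin s|^2\le2h_+(s)$, we have $|(\log h_+)'|\le\sqrt{2/\eta}$. Hence

$$
h_+(\theta+\delta_j)=(1+O(\sqrt w))\,h_+(\vartheta).
$$

The diagonal weight is at least $1/2+\chi-2\kappa$. By (5.1), all other nodes contribute nonnegatively to $\langle u,e_+\rangle$. Thus $\langle u,e_+\rangle\ge(1+\chi)h_+(\vartheta)/2$. With all heights evaluated at $\vartheta$,

$$
\Delta_0-\Delta_+=h_+(2\langle u,e_+\rangle-h_+)\ge\chi\eta^2.
$$

We also have

$$
u=(1-\gamma)\varphi_+(\vartheta)+O(\kappa). \tag{C.2}
$$

Since $h_++h_-\ge2$, it follows that

$$
\begin{aligned}
\Delta_--\Delta_+&=2\chi h_+^2+h_-^2-2(1-\gamma)\chi h_+h_-+O(\kappa)\\
&\ge\chi(h_+^2+h_-^2)-O(\kappa)\ge\chi.
\end{aligned}
$$

For large $Q$, both margins exceed the tolerance $O(H^2)$ of Lemma A.4. The relay remains on $\mathcal M_+$.

**Part 4.** By part 3, we may assume that $\mathsf R_j$ lies on $\mathcal M_0$. The hypotheses and (5.1) give

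$$
\langle u,e_\iota\rangle\ge w\chi-o(1)=\eta-o(1),\qquad h_\iota(\vartheta)=\eta+O(w^2).
$$

Hence $\Delta_0-\Delta_\iota=h_\iota(2\langle u,e_\iota\rangle-h_\iota)\ge\eta^2/2$. By Lemma A.4, the projection does not lie on $\mathcal M_0$. ∎

*Proof of Lemma 5.5.* The projection preserves the angle of the bulk. Expanding its first coordinate gives

$$
\theta^+-\theta=\gamma\mu\sum_{j=1}^JQ^{j-J}\sin\delta_j+O(\alpha g)+o(\mu).
$$

We have $\bar\delta_J=O(H^2)$ and $\bar\delta_j\le2^{J-j}\bar\delta_J$. The terms with $j<J$ therefore total $O(\mu H^2/Q)$. By (5.3), also $\alpha g=O(\mu H^2/Q)$. Thus

$$
\theta^+-\theta=\mu\big(\gamma\delta_J+O(H^2/Q)\big). \tag{C.3}
$$

The relay $\mathsf R_J$ stays on $\mathcal M_\iota$. Combining (C.1), the analogue of (C.2) for this sheet, and the angle formula of Lemma A.4 gives

$$
(\theta^++\delta_J^+)-(\theta+\delta_J)=-\gamma\delta_J-\gamma H^2h_\iota(\theta)h_\iota'(\theta)+O(\kappa H^2). \tag{C.4}
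$$

Add $\mu$ times (C.4) to (C.3). The terms in $\delta_J$ cancel, which proves the lemma. ∎
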